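\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\smin}{\sigma_{\min}}

\title{Failure of Stochasticity in Deterministic Gradient Descent:\\ Infinitely Many Attracting Cycles at Every Large Learning Rate}
\author{Claude}
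\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gradient descent (GD) on a multiscale objective $f_0(x)+\epsilon f_1(x/\epsilon)$ looks random when its learning rate satisfies $\epsilon\ll\eta\ll1$, and Kong and Tao proposed that it converges to a single, nearly Gibbs, distribution. This article proves that in dimension $d\ge3$, for a Baire generic periodic $f_1$ of any non-integer smoothness $s>3$, this fails at \emph{every} learning rate in that regime. At each such $\eta$, GD has infinitely many attracting cycles. If $f_0$ is strongly convex, the statistics of these cycles are far from Gibbs, and every invariant distribution has Kullback--Leibler divergence at least $\frac14\ln(\eta/\epsilon)-O(1)$ from Gibbs. Infinitely many sinks at every parameter were previously known for locally generic families of maps whose dependence on the parameter can be perturbed freely. Here the family is dictated by the algorithm, only the objective is perturbed, and the conclusion is generic in the whole space of micro-scales.
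\end{abstract}

\section{Introduction}

Gradient descent (GD) with a fixed learning rate (LR) involves no randomness. Yet when the LR is too large to resolve the fine structure of the objective, its iterates can look like those of stochastic gradient descent. Kong and Tao \cite{KT} studied this for objectives made of a macroscopic part and a rapidly oscillating microscopic part. They proved Li--Yorke chaos in one dimension. They also showed that \emph{if} GD has suitable nondegenerate invariant distributions, then their limits are invariant for a noisy iteration, whose stationary law is close to a rescaled Gibbs distribution. Their experiments indicate that typical orbits and typical ensembles all converge to this one distribution, and they conjectured that such stochasticity is present in higher dimension too \cite[Appendix D.2]{KT}.

Because of periodic windows, one should not expect stochasticity at every LR. Jakobson's theorem \cite{Jak} suggests a natural repair: for a nondegenerate smooth micro-scale, it should hold at most large LRs, or at least at some. We show that in dimension three and higher this repair is false. For a generic micro-scale and \emph{every} large LR:
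\begin{itemize}
\item infinitely many different periodic orbits each attract an open set of initial conditions, so there is no single limiting distribution;
\item if the macro-scale is strongly convex, the effect is not confined to a few initial conditions: almost every orbit ends up expanding much less than an equidistributed orbit would.
\end{itemize}

\subsection{Main Results}

Let $\TT^d=\R^d/\Z^d$. Throughout, $d\ge3$, $f_0\in C^\infty(\R^d)$ satisfies $\nabla f_0(0)=0$, and
\begin{equation}\label{eq:GD}
f(x)=f_0(x)+\epsilon f_1(x/\epsilon),\quad f_1:\TT^d\to\R,\qquad \varphi(x)=x-\eta\nabla f(x).
\end{equation}
A \emph{large LR} is one with $C\epsilon\le\eta\le1/C$, where $C$ depends on $f_0$ and $f_1$. An \emph{attracting cycle} is a periodic orbit, of minimal period $n$, along which $D\varphi^n$ has spectral radius less than $1$.

\begin{theorem}[informal version of Thm.~\ref{thm:cycles}]
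For a generic $f_1$, every rational $\epsilon$ and every large LR $\eta$, GD has infinitely many attracting cycles within distance $O(\eta)$ of the origin.
\end{theorem}

For strongly convex $f_0$ the rescaled Gibbs distribution has width $\sqrt\eta$. It therefore gives almost no mass to the region where these cycles live.

\begin{theorem}[informal version of Thm.~\ref{thm:stats}]
If $f_0$ is also strongly convex, then along almost every orbit the least singular value of $D\varphi$ has geometric mean $O(\sqrt{\eta/\epsilon})$, whereas equidistribution would give order $\eta/\epsilon$. Every invariant distribution has relative entropy at least $\frac14\ln(\eta/\epsilon)-O(1)$ with respect to rescaled Gibbs.
\end{theorem}

The difficulty is that one small perturbation of $f_1$ must serve a whole interval of LRs. We cut the interval into tiny pieces and build a cycle for each piece. The perturbations are then supported on tiny sets, so they are small in a smooth norm only if the unperturbed map already has the required orbit \emph{to high order in $\eta$}. The proof has three parts.
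\begin{enumerate}
\item[(i)] We find a critical point of $\varphi$ whose future follows a repelling orbit to high order in $\eta$. This orbit stays so near the critical set that its $\eta$-derivatives obey a scalar quadratic recursion, which can be steered.
\item[(ii)] We choose the past of that point so that it delivers a prescribed flag of subspaces, again to high order in $\eta$. This is possible because products of Hessians of a generic periodic function fill a full group of matrix jets.
\item[(iii)] We join the future to the past and perturb $f_1$ so that the derivative around the resulting cycle is nilpotent. The cycle moves with $\eta$, so different LRs use different parts of the landscape.
\end{enumerate}

\begin{remark}[scope]
Generic is meant in the sense of Baire. Nothing is claimed for a randomly drawn $f_1$, or for $d=2$. We do not prove that almost every orbit converges to a cycle. The results concern infinite time at fixed $\epsilon$, and give no bound on how long an orbit looks random first. They are thus compatible with the experiments and the conditional theorems of \cite{KT}, and they do not exclude invariant distributions that are close to Gibbs only in the weak topology.
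\end{remark}

\subsection{Related work}

Non-convergent training at large LR has been observed and analyzed in many settings, e.g., \cite{Cohen,Chand,Lim,LM,Loh}. For \eqref{eq:GD}, Kong and Tao themselves gave one-dimensional examples without a nondegenerate invariant distribution. Those are tuned to one LR and make $\varphi$ constant on an interval. The phenomenon proved here cannot occur when $d=1$. By Sard's theorem the critical points of $\varphi$ are then nondegenerate for almost every $\eta$, and for such $\eta$ the attracting cycles in a bounded set have bounded periods \cite{MMS}.

Newhouse \cite{New} found locally generic maps with infinitely many sinks. The work closest to ours is Berger's \cite{Ber16,Ber17}, which gives open sets of \emph{families} of maps in which a generic family has infinitely many sinks at every parameter. For later developments, including the $C^\infty$ case, see \cite{BCP,MT,Cinf}. We borrow two ideas from Berger. The first is to match jets in the parameter with a parablender, his parametric form of the blender of \cite{BD}. The second is to perturb on a fine grid of parameters, using separate copies of the construction for adjacent intervals.

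Those theorems do not apply to GD. They perturb the map independently at different parameters, and they start from an open set in which suitable hyperbolic sets are built in or assumed. The family $\mathrm{id}-\eta\nabla f$ is affine in $\eta$, has symmetric derivative, and is determined by any one of its members with $\eta\neq0$. We also have to find the parablenders inside an arbitrary generic landscape.

Creating sinks, or iterates with vanishing derivative, by realigning subspaces is familiar in the $C^1$ topology \cite{BDP,LPPR}. We use a theorem of San Martin and Tonelli \cite{ST} on matrix semigroups and the rank argument of geometric control theory. The proof of Thm.~\ref{thm:stats} uses hyperbolic times \cite{ABV}.

\section{Theory}
\emph{All proofs are deferred to Appendix \ref{app}.}

\subsection{Attracting cycles at every large learning rate}

Fix a non-integer $s>3$ and write $s=k+1+\alpha$, with $k\ge2$ an integer and $0<\alpha<1$. Let $c^s$ be the closure of $C^\infty(\TT^d)$ in the H\"older norm $C^s$. It is a separable Banach space. A set is \emph{residual} if it contains a countable intersection of open dense sets.

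\begin{theorem}[infinitely many attracting cycles at every large LR]\label{thm:cycles}
Let $E\subset(0,1)$ be countable. For every $f_1$ in a residual subset of $c^s$ there is $C>0$ with the following property. For all $\epsilon\in E$ and all $\eta\in[C\epsilon,1/C]$, the map $\varphi$ has attracting cycles of arbitrarily large period contained in $\{|x|<C\eta\}$.
\end{theorem}

Hence no nonempty open condition on finitely many derivatives of $f_1$ can guarantee a unique limiting distribution at even one large LR. A weaker statement holds in integer and infinite smoothness.

\begin{corollary}[integer and infinite smoothness]\label{cor:smooth}
Let $r\in\{2,3,\dots,\infty\}$. Let $I_\epsilon$ be compact intervals with $\min I_\epsilon/\epsilon\to\infty$ and $\max I_\epsilon\to0$ as $\epsilon\to0$. For every $f_1$ in a residual subset of $C^r(\TT^d)$ there are $\epsilon_n\to0$ such that, for $\epsilon=\epsilon_n$ and every $\eta\in I_{\epsilon_n}$, $\varphi$ has an attracting cycle of period at least $n$.
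\end{corollary}

\subsection{The long-time statistics}

Suppose in this subsection that $\mu_0I\le\nabla^2f_0\le\mu_1I$ with $\mu_0>0$. For $\eta\le1/\mu_1$ we have $|\varphi(x)|\le(1-\eta\mu_0)|x|+\eta\|\nabla f_1\|_\infty$. So every orbit enters, and then stays in, the ball
$\Omega=\{|x|\le1+\|\nabla f_1\|_\infty/\mu_0\}$.
A \emph{cell} is a cube of the grid $\epsilon\Z^d$ that meets $\Omega$. Write $\smin$ for the least singular value, and $\pi_\beta\propto e^{-\beta f_0/\eta}dx$ for rescaled Gibbs. In \cite{KT}, $2/\beta$ is the variance of the effective noise.

\begin{theorem}[failure of the statistical limit]\label{thm:stats}
The residual set and the constant $C$ in Thm.~\ref{thm:cycles} can be chosen so that, for all $\epsilon\in E$ and all $\eta\in[C\epsilon,1/C]$:
\begin{enumerate}
\item[(a)] Every ball of radius $(\sqrt d+1)\epsilon$ centered in $\Omega$ meets the basins of infinitely many attracting cycles.
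\item[(b)] The average of $\ln\smin(D\varphi)$ over any cell is at least $\ln(\eta/\epsilon)-C$, but for Lebesgue almost every $x\in\R^d$,
\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\ln\smin\big(D\varphi(\varphi^jx)\big)\le\tfrac12\ln(\eta/\epsilon)+C.
\]
\item[(c)] Every $\varphi$-invariant probability measure $\mu$ satisfies $\mathrm{KL}(\mu\,\|\,\pi_\beta)\ge\frac14\ln(\eta/\epsilon)-C(1+\beta)$ for all $\beta>0$.
\end{enumerate}
\end{theorem}

\subsection{Creating the cycles}

In the variables $y=x/\epsilon$ and $L=\eta/\epsilon$, GD becomes
\begin{equation}\label{eq:T}
T_L(y)=y-LG(y),\qquad G(y)=\nabla f_1(y)+\nabla f_0(\epsilon y),\qquad H=DG.
\end{equation}
The matrix $H$ is symmetric. We take $f_1$ near a reference function $g\in C^\infty(\TT^d)$ that satisfies three conditions.

\subsubsection{Admissible micro-scales}

A \emph{flag} $\cF$ is a chain $0=\cF_0\subset\cF_1\subset\dots\subset\cF_d=\R^d$ with $\dim\cF_i=i$. A matrix, even a singular one, acts on $\cF$ if it is injective on $\cF_{d-1}$, and this action is continuous. Let $\Reg\subset\TT^d$ be the set where $\nabla^2g$ is invertible. Its complement is the \emph{singular set}.

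\begin{definition}[fold]
A point $p$ is a \emph{fold} if $\nabla^2g(p)$ has eigenvalues $|\lambda_1|>\dots>|\lambda_{d-1}|>\lambda_d=0$, with unit eigenvectors $e_1(p),\dots,e_d(p)$, and $e=e(p):=e_d(p)$ satisfies
\[
b_p:=-\tfrac12D^3g(p)[e,e,e]\ne0,\qquad c_p:=-e\cdot\nabla g(p)\ne0 .
\]
Near a fold the singular set is a hypersurface. Its normal at $p$ is $\nu(p)=D^3g(p)[e,e,\cdot]$, the gradient of the small eigenvalue, so it is transverse to $e$. Define two flags by
\[
\cE_i(p)=\mathrm{span}(e_1,\dots,e_i),\qquad\cG_{i+1}(p)=\R e\oplus\cE_i(p).
\]
A flag $\cF$ is in \emph{general position to $p$} if $\cF_i\cap\mathrm{span}(e_{i+1},\dots,e_d)=0$ for all $i$.
\end{definition}

\begin{condition}\label{c1}
There is a finite set $P$ of folds such that:
\begin{enumerate}
\item[(a)] $0$ is interior to the convex hull of $\nabla g(P)$;
\item[(b)] for all $p,p'\in P$, $\cE(p')$ is in general position to $p$ (so $e(p)\cdot e(p')\ne0$);
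\item[(c)] for all $p,p'\in P$, possibly equal, the hyperplane $p+e(p')^\perp$ is transverse to the singular set at $p$, and their intersection contains a curve $\gamma$ with $\gamma(0)=p$ such that the first $d$ derivatives of $\nabla g\circ\gamma$ at $0$ are linearly independent.
\end{enumerate}
\end{condition}

\begin{condition}\label{c2}
There are $p_*\in P$ and $q_*\in\Reg$ with $\nu(p_*)\cdot\nabla g(q_*)\ne0$ and the following property. Put $A=\nabla^2g(q_*)$ and $w=A^{-1}\nabla g(q_*)$. Then $N\mapsto(A+N)^{-1}\cG(p_*)$, from symmetric matrices with $Nw=0$ to flags, is a local diffeomorphism at $0$.
\end{condition}

For $q\in\Reg$, let $q(t)$ be the curve with $q(0)=q$ and $(1+t)\nabla g(q(t))=\nabla g(q)$. Let $\mathbb A=\R[t]/(t^k)$, and let $M_q$ be the class of the Taylor polynomial of $\nabla^2g(q(t))$ in $PGL_d(\mathbb A)=GL_d(\mathbb A)/\mathbb A^\times$. Put
\[
\omega_q=(M_q,\nabla g(q))\in\Gamma:=PGL_d(\mathbb A)\times\R^d .
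\]
The identity component $\Gamma^0$ of this Lie group has index at most two.

\begin{condition}\label{c3}
$\Reg$ is dense, and the semigroup generated by $\{\omega_q:q\in\Reg\}$ contains $\Gamma^0$.
\end{condition}

\begin{proposition}[the conditions are generic]\label{prop:generic}
Conditions \ref{c1}--\ref{c3} hold for a residual set of $g\in C^\infty(\TT^d)$.
\end{proposition}

\subsubsection{One perturbation for an interval of learning rates}

\begin{proposition}[persistent superattracting cycles]\label{prop:main}
Suppose $g$ satisfies Conditions \ref{c1}--\ref{c3}. There are an open neighborhood $\mathcal U$ of $g$ in $c^s$ and $C>0$ with the following property. Let $f_1\in\mathcal U$ be smooth, $L_0\ge C$, $\epsilon L_0\le1/C$ and $n_0\ge1$. Then there is $h\in C^\infty(\TT^d)$, arbitrarily small in $C^s$, such that with $f_1+h$ in place of $f_1$, and for every $L\in[L_0,L_0+1/L_0]$, the map $T_L$ has a cycle in $\{|y|<CL\}$ of period at least $n_0$, around which the derivative is nilpotent.
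\end{proposition}

\begin{remark}
At every point of these cycles $\eta\|\nabla^2f\|$ is of order $\eta/\epsilon$, far above the usual stability threshold $2$. Their stability comes entirely from the way successive Hessians are aligned.
\end{remark}

\begin{remark}
The main use of $d\ge3$ is in Condition \ref{c1}(c), where two hypersurfaces must meet in a set that contains a curve. We use $\alpha>0$ to make $\mathcal U$ open, and $\alpha<1$ to make $h$ small.
\end{remark}

\section*{Broader Impact}
This work is theoretical. It shows that an infinite-time guarantee for using large-LR GD as a sampler cannot rest on generic nondegeneracy of a smooth objective and on tuning the LR alone.

\begin{thebibliography}{99}\small
\bibitem{ABV} J.~F. Alves, C.~Bonatti, and M.~Viana. SRB measures for partially hyperbolic systems whose central direction is mostly expanding. \emph{Invent. Math.}, 140, 2000.
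\bibitem{Ber16} P.~Berger. Generic family with robustly infinitely many sinks. \emph{Invent. Math.}, 205, 2016. arXiv:1411.6441.
\bibitem{Ber17} P.~Berger. Emergence and non-typicality of the finiteness of the attractors in many topologies. \emph{Proc. Steklov Inst. Math.}, 297, 2017.
\bibitem{BCP} P.~Berger, S.~Crovisier, and E.~Pujals. Germ-typicality of the coexistence of infinitely many sinks. arXiv:2103.16697.
\bibitem{BD} C.~Bonatti and L.~J. D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms. \emph{Ann. of Math.}, 143, 1996.
\bibitem{BDP} C.~Bonatti, L.~J. D\'iaz, and E.~Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158, 2003.
\bibitem{Chand} N.~Chandramoorthy, A.~Loukas, K.~Gatmiry, and S.~Jegelka. On the generalization of learning algorithms that do not converge. arXiv:2208.07951.
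\bibitem{Cohen} J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{Jak} M.~V. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. \emph{Comm. Math. Phys.}, 81, 1981.
\bibitem{KT} L.~Kong and M.~Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. \emph{NeurIPS}, 2020. arXiv:2002.06189.
\bibitem{LM} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
\bibitem{Lim} S.~H. Lim, Y.~Wan, and U.~\c{S}im\c{s}ekli. Chaotic regularization and heavy-tailed limits for deterministic gradient descent. \emph{NeurIPS}, 2022.
\bibitem{LPPR} C.~Lizana, R.~Potrie, E.~Pujals, and W.~Ranter. Robust transitivity and domination for endomorphisms displaying critical points. arXiv:2106.03291.
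\bibitem{Loh} K.~Loh, J.~D. Mireles James, Z.~Xu, and M.~Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
\bibitem{MMS} M.~Martens, W.~de Melo, and S.~van Strien. Julia--Fatou--Sullivan theory for real one-dimensional dynamics. \emph{Acta Math.}, 168, 1992.
\bibitem{MT} D.~Mints and D.~Turaev. High order tangencies, paratangencies, and universal dynamics. arXiv:2611.29561.
\bibitem{New} S.~Newhouse. Diffeomorphisms with infinitely many sinks. \emph{Topology}, 13, 1974.
\bibitem{ST} L.~A.~B. San Martin and P.~A. Tonelli. Semigroup actions on homogeneous spaces. \emph{Semigroup Forum}, 50, 1995.
\bibitem{Cinf} $C^\infty$-Kolmogorov typicality of maps exhibiting infinitely many sinks. Preprint, arXiv:2612.43810.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Two tools}

\begin{lemma}[prescribing derivatives along a curve]\label{lem:curve}
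Let $\gamma$ be a smooth curve in $\R^d$ with $\gamma'(0)\ne0$. For $y$ near $\gamma(0)$ define $\theta=\theta(y)$ by $\gamma'(0)\cdot(y-\gamma(\theta))=0$, and put $\xi=y-\gamma(\theta)$. Given smooth vectors $v(t)$, and smooth symmetric matrices $N(t)$ with $N\gamma'=0$, set
\[
h_v=\int_0^\theta v\cdot\gamma'\,dt+v(\theta)\cdot\xi,\qquad h_N=\tfrac12\xi^\top N(\theta)\xi .
\]
\begin{enumerate}
\item[(a)] Along $\gamma$ we have $\nabla h_v=v$, $\nabla h_N=0$ and $\nabla^2h_N=N$.
\item[(b)] Let $0<\vartheta\le1$ and let $\ell$ be small. Suppose $|v^{(i)}|\le K\ell^{k+1-i}$ and $|N^{(i)}|\le K\ell^{k-i}$ for $|t|\le2\ell$ and $i\le k+2$. Then each of $h_v,h_N$ agrees near $\gamma([-\ell,\ell])$ with a smooth function $h$, supported within $\vartheta\ell$ of $\gamma([-\frac32\ell,\frac32\ell])$, such that $\|h\|_{C^i}\le K'\ell^{k+2-i}$ for $i\le k+2$.
\end{enumerate}
The constant $K'$ and the smallness of $\ell$ depend only on $K$, $\vartheta$, $1/|\gamma'(0)|$ and bounds for the derivatives of $\gamma$.
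\end{lemma}
\begin{proof}
On $\gamma$ we have $\xi=0$ and $D\xi=I-\gamma'\nabla\theta^\top$. Hence $\nabla h_v=(v\cdot\gamma')\nabla\theta+D\xi^\top v=v$ and $\nabla^2h_N=D\xi^\top ND\xi=N$. For (b), multiply by $\chi(\theta/\ell)\chi(2|\xi|/(\vartheta\ell))$, where $\chi=1$ near $[-1,1]$ and $\chi=0$ outside $[-\frac32,\frac32]$. On the support, the integration and each factor $\xi$ contribute a factor $\ell$, and each derivative costs at most $\ell^{-1}$.
\end{proof}

\begin{lemma}[contractions also contract derivatives]\label{lem:contr}
Let $\phi_j(x,t)$ be smooth maps, defined for $x$ in balls of bounded radius, with $\|\partial_x\phi_j\|\le\frac12$ and with derivatives of each positive order bounded uniformly in $j$. Let $x_{j+1}(t)=\phi_j(x_j(t),t)$ and $\tilde x_{j+1}(t)=\phi_j(\tilde x_j(t),t)$. Then the derivatives of $x_j$ of orders $1,\dots,i$ are bounded uniformly in $j$, and those of $x_j-\tilde x_j$ of orders $0,\dots,i$ are at most $K(3/4)^j$. This holds at each $t$ separately. The constants depend only on the bounds for $\phi_j$ and on the first $i$ derivatives of $x_0,\tilde x_0$ at $t$.
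\end{lemma}
\begin{proof}
We have $x_{j+1}^{(i)}=\partial_x\phi_j\,x_j^{(i)}+F_{j,i}(t,x_j,\dots,x_j^{(i-1)})$. The terms $F_{j,i}$ are uniformly bounded and Lipschitz as long as the lower derivatives are bounded. Induct on $i$.
\end{proof}

\subsection{On admissible micro-scales}

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
Conditions \ref{c1} and \ref{c2} together define an open set, because the singular set near a fold moves smoothly with $g$ and all the other requirements are open. We show that this set is dense, and that Condition \ref{c3} holds on a residual set.

\medskip\noindent\emph{Condition \ref{c1}.}
We may assume $\Reg\ne\emptyset$. For every unit vector $v$, the function $\partial_vg$ is then nonconstant with mean zero. So its maximum is positive, and $\nabla^2g\,v=0$ at a maximum point. By compactness of the sphere, a finite set $P$ of singular points satisfies (a). Change the $3$-jets of $g$ at these points slightly, keeping the Hessians singular. This makes them folds and gives (b) and the transversality in (c).

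Fix $p,p'\in P$. The intersection in (c) has dimension $d-2\ge1$. Let $\gamma$ be a regular curve in it through $p$. Since $\gamma'(0)$ is not parallel to $e$, we have $(\nabla g\circ\gamma)'(0)\ne0$. So there is an arbitrarily small polynomial $v(t)$ of degree at most $d$, with $v(0)=v'(0)=0$, for which $\nabla g\circ\gamma+v$ has independent first $d$ derivatives at $0$. Add to $g$ the function $h_v$ of Lemma \ref{lem:curve}, with a fixed cutoff near $p$.

To put $\gamma$ back into the singular set, choose $n(t)\perp\gamma'(t)$ with $n(0)\cdot e\ne0$. The equation
$\det\big(\nabla^2(g+h_v)(\gamma(t))+\chi\, nn^\top\big)=0$
is affine in $\chi$ and has a small smooth solution $\chi(t)$ near $t=0$, with $\chi(0)=0$. Add $h_N$ for $N=\chi nn^\top$, again with a cutoff. The $2$-jet at $p$ is unchanged, and (c) now holds for this pair. Treat the pairs in turn, with successively smaller perturbations.

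\medskip\noindent\emph{Condition \ref{c2}.}
Choose any $p_*\in P$ and $q_*\notin P$, and perturb the $2$-jet at $q_*$. Generically $A$ is invertible, $\nu(p_*)\cdot\nabla g(q_*)\neq0$, and the quadratic form $A^{-1}$ is nondegenerate on each $\cG_i(p_*)$. Then the flag $\cF=A^{-1}\cG(p_*)$ has an adapted $A$-orthogonal basis. Generically $w$ has no zero coordinate in this basis.

Suppose the differential of the map in Condition \ref{c2} kills $N$. Then $A^{-1}N$ preserves $\cF$. It is also self-adjoint for the form $A$, so it is diagonal in that basis, and $Nw=0$ forces $N=0$. Source and target both have dimension $d(d-1)/2$, so the differential is invertible.

\medskip\noindent\emph{Condition \ref{c3}: three generic properties.}
We claim that a residual set of $g$ satisfies:
\begin{enumerate}
\item[(G1)] $\partial_vg$ is a Morse function for each nonzero rational $v$;
\item[(G2)] the points of $\Reg$ where $\nabla^2g$ has simple spectrum are dense in $\TT^d$;
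\item[(G3)] the images of the linear maps $(d\omega_q)\omega_q^{-1}$, $q\in\Reg$, span the Lie algebra of $\Gamma$.
\end{enumerate}
(G1) and (G2) follow from Thom's transversality theorem, and (G3) is open. For its density, let $\Lambda\ne0$ be a linear functional that vanishes on the images at finitely many points. It suffices to perturb $g$ near a new point $q$ so that $\Lambda$ does not vanish on the image at $q$.

If $\Lambda$ is zero on the matrix summand, any $q\in\Reg$ will do. Otherwise let $i<k$ be the highest power of $t$ on which $\Lambda$ depends. Then $\Lambda(t^iX(t),0)=\operatorname{tr}(ZX(0))$ for some matrix $Z\ne0$. The product $SZ$ cannot be skew for all symmetric $S$, since for $S$ of rank one this would force $SZ=0$. So after perturbing the $2$-jet at $q$, we may assume that $A=\nabla^2g(q)$ is invertible, that $q'(0)=-A^{-1}\nabla g(q)\ne0$, and that $n^\top A^{-1}Zn\ne0$ for some unit vector $n\perp q'(0)$.

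Extend $n$ to $n(t)\perp q'(t)$. With $\theta,\xi$ as in Lemma \ref{lem:curve} for the curve $q(t)$, add $\delta\,\theta^i(n(\theta)\cdot\xi)^3/6$ to $g$ near $q$. Along the curve this leaves $\nabla g$ and $\nabla^2g$ unchanged, hence also $\partial q(t)/\partial q$. It changes $D^3g$ by $\delta t^in(t)^{\otimes3}$. So $\Lambda((\partial_n\omega_q)\omega_q^{-1})$ changes by $\delta\,n^\top A^{-1}Zn$, and is nonzero for suitable arbitrarily small $\delta$. This proves the claim.

\medskip\noindent\emph{Condition \ref{c3}: the constant matrices.}
Assume (G1)--(G3). Let $S$ be the semigroup generated by the $\omega_q$, and $S^0=S\cap\Gamma^0$. For a product $\Pi=\omega_{q_1}\cdots\omega_{q_n}$, viewed as a function of $q_1,\dots,q_n$, let $\mathfrak h$ be the image of $\Pi^{-1}d\Pi$. Appending a factor $\omega_q$ replaces $\mathfrak h$ by
$\operatorname{Ad}_{\omega_q^{-1}}\big(\mathfrak h+\operatorname{im}\,(d\omega_q)\omega_q^{-1}\big)$.
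By (G3) we can raise the rank until it is full. So $S$, and therefore $S^0$, contains a nonempty open set $W$.

Let $v,w$ be lines in $\R^d$. The open set $Wv$ contains a rational line $v'$. By (G1), $y\mapsto\nabla^2g(y)v'$ is a local diffeomorphism at one of its zeros, so the lines $\nabla^2g(q)v'$, $q\in\Reg$, are dense. One of them lies in the open set $W^{-1}w$. Thus $S$ is transitive on lines.

So is $S^0$. Indeed, $w\in S^0v$ is an equivalence relation: if $a\in S$ fixes $v$ then so does $a^2\in S^0$, and if $av=w$ and $bw=v$ with $a\in S^0$, $b\in S$, then $bab\in S^0$ maps $w$ to $v$. The classes are open, because for $a\in W$ and $b\in S^0$ with $bav=v$, the set $bWv$ is a neighborhood of $v$. By connectedness there is one class.

We now use the following theorem \cite{ST}: \emph{a subsemigroup of $SL_d(\R)$ that has nonempty interior and is transitive on the lines of $\R^d$ equals $SL_d(\R)$.} It shows that $S^0$ projects onto $PSL_d(\R)$.

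\medskip\noindent\emph{Condition \ref{c3}: jets and translations.}
The group $\Gamma^0$ is built from $PSL_d(\R)$ by $k-1$ extensions with kernel $\mathfrak{sl}_d$, one for each power of $t$, followed by one with kernel $\R^d$. Consider one extension, with kernel $V$, and suppose that $S^0$ projects onto the quotient. Let $S_V$ be the intersection of $V$ with the image of $S^0$ in the extension. It has nonempty interior in $V$: multiply an element of $W$ by a lift of its inverse in the quotient.

It suffices to show that the closed convex cone $\mathcal C$ generated by $S_V$ is $V$. For then $S_V$ is within bounded distance of every point. It also contains arbitrarily large balls, so $S_V=V$, and $S^0$ projects onto the extension.

Let $V=\mathfrak{sl}_d$. For $a$ in the image of $S^0$, choose $a'$ in that image with $aa'\in V$. For $x\in S_V$ we get $ax^na'=n\operatorname{Ad}_ax+aa'\in S_V$. Thus $\mathcal C$ is invariant under conjugation. Averaging an interior point over $SO(d)$ gives $0$, because $d\ge3$. So $\mathcal C=V$.

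Let $V=\R^d$, and take $q$ as in (G2). Then $M_q$ is diagonalizable over $\mathbb A$. Permuting its eigenvectors cyclically, with signs, gives $a_1,\dots,a_d$ in the identity component of $PGL_d(\mathbb A)$ such that $\prod_ia_iM_q^{2n}a_i^{-1}=1$ for all $n$. Lifting each $a_i^{\pm1}$ to $S^0$ gives $2dn\nabla g(q)+X_0\in S_V$, with $X_0$ independent of $n$. So $\mathcal C$ contains $\nabla g(\TT^d)$. This set has interior points and $\int\nabla g=0$, so $\mathcal C=\R^d$.
\end{proof}

\subsection{Conventions for the construction}\label{sec:conv}

Sections \ref{sec:conv}--\ref{sec:close} prove Prop.~\ref{prop:main}. Let $\cN$ be a compact neighborhood of $\{\cE(p):p\in P\}$ made of flags in general position to every $p\in P$.

We need two copies of the construction, indexed by $\iota\in\{0,1\}$. Choose folds $p_0^\iota,p_1^\iota\notin P$ near $p_*$ and points $q^\iota\in\Reg$ near $q_*$, all six distinct. If they are near enough, then Condition \ref{c1} holds for $P'=P\cup\{p_0^0,p_1^0,p_0^1,p_1^1\}$, Condition \ref{c2} holds for $(p_0^\iota,q^\iota)$, and
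\begin{equation}\label{eq:flagstart}
\nabla^2g(p_1^\iota)\,\cE(p_0^\iota)\in\operatorname{int}\cN .
\end{equation}
We call the four points $p_1^\iota,q^\iota$ the \emph{gates}. The function $f_1$ will be perturbed only near them.

Constants are chosen in this order: $m,\kappa,R_1$ in Section \ref{sec:future}; an accuracy $\zeta$, a finite set of words and a radius $R$ in Section \ref{sec:past}; then a small radius $\rho$. Finally, everything is asserted sufficiently near \emph{the limit}
\[
\|f_1-g\|_{C^s}\to0,\qquad L_0\to\infty,\qquad\epsilon L_0\to0,
\]
which determines $\mathcal U$ and $C$. All orbits will stay in $\{|y|\le RL\}$. Since $\nabla f_0(0)=0$, in the limit $G-\nabla g\to0$ in $C^{k+\alpha}$, uniformly on unit balls in that region.

The symbol $o(1)$ refers to this limit. Constants in $O(\cdot)$ do not depend on $f_1,\epsilon,L$ or $\rho$. Put $I_0=[L_0,L_0+1/L_0]$. We call a family of curves \emph{controlled} if its derivatives of each positive order are bounded by constants that may depend on $f_1,\epsilon,L_0$, but not on $L\in I_0$ or on the member of the family.

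Fix $\iota$ and $L\in I_0$, and write $T=T_L$ and $T_{[t]}=T_{L(1+t)}$. Near $P'+\Z^d$, let $\lambda(y)$ be the small eigenvalue of $H(y)$ and $e(y)$ its unit eigenvector, signed to be near the corresponding $e(p)$. The symmetric matrix $DT(y)$ has the eigenvalue
\[
a(y)=1-L\lambda(y)
\]
on $e(y)$, which we call the \emph{multiplier}. Its other eigenvalues have modulus comparable to $L$.

\subsection{On the future of a critical point}\label{sec:future}

Let $\mathbb J=\tau\R[\tau]/(\tau^{k+1})$. For a fold $p$ and $a\in\R$, define a map of $\mathbb J$ by
\[
\Phi^p_a(u)=au+b_pu^2+c_p\tau .
\]
For $a\ne1$ it has a unique fixed point $u^a=c_p\tau/(1-a)+\cdots$, found one coefficient at a time. Let $u_p$ be the fixed point for $a=-2$.

\begin{lemma}[steering]\label{lem:steer}
For each bounded $\mathcal B\subset\mathbb J$ there is $m_0$ such that every $u\in\mathcal B$ is mapped to $u_p$ by a composition of $m_0$ maps $\Phi_a^p$ with $a\in[-3,-\frac13]$.
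\end{lemma}
\begin{proof}
Differentiate $\Phi^p_{a_k}\circ\dots\circ\Phi^p_{a_1}(u)$ at $u=u^a$ and $a_1=\dots=a_k=a$. The derivative in $a_{k-i}$ is $(a+2b_pu^a)^iu^a$. Since $b_p\ne0$, these vectors have the same span as $u^a,(u^a)^2,\dots,(u^a)^k$. Since $c_p\ne0$, that span is $\mathbb J$. By the implicit function theorem, $u^a$ has a neighborhood in which any point can be sent to any other in $k$ steps, with multipliers within $\frac16$ of $a$.

Finitely many such neighborhoods cover the arc $\{u^a:-2\le a\le-\frac12\}$. The iterates of $\Phi^p_{-1/2}$ converge to $u^{-1/2}$ uniformly on $\mathcal B$, by induction on the coefficient. So we can approach $u^{-1/2}$, travel along the arc to $u_p$, and wait there with $a=-2$.
\end{proof}

A \emph{disk at $p\in P'$} is a smooth graph of slope at most $L^{-1/2}$ over a closed ball of radius $\rho$ in an affine hyperplane, passing through the center of that ball. We require the center to be within $\rho^2$ of $p+\Z^d$, and a unit normal of the hyperplane to be within $\sqrt\rho$ of $e(p')$ for some $p'\in P'$.

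\begin{lemma}[transport]\label{lem:transport}
Let $D\subset\{|y|\le RL\}$ be a disk at $p$, let $a_*\in[-3,0]$, and let $q\in\TT^d$. Some $y_*\in D$, within $\rho/2$ of the center, satisfies $a(y_*)=a_*$ and $\operatorname{dist}(Ty_*,q+\Z^d)\le\rho^2/2$.

If $q\in P'$, then $T$ maps a neighborhood of $y_*$ in $D$ onto a disk at $q$, with an $O(1/L)$-Lipschitz inverse. On that neighborhood $a=a_*+O(\rho)$.
\end{lemma}
\begin{proof}
Suppose the first assertion fails along a sequence tending to the limit. Translate by integers and pass to a subsequence. Then $D$ converges in $C^1$ to a flat disk, and the hypersurface $\{a=a_*\}=\{\lambda=(1-a_*)/L\}$ converges in $C^1$ to the singular set of $g$.

For small $\rho$, Condition \ref{c1}(c) persists for the hyperplane of the flat disk. So the limiting intersection is transverse and contains an arc $\gamma$, within $\rho/3$ of the center, along which the first $d$ derivatives of $\nabla g\circ\gamma$ are independent. For each $n\in\Z^d\setminus\{0\}$, the zeros of $n\cdot(\nabla g\circ\gamma)'$ are isolated. Hence at some point the tangent of $\nabla g\circ\gamma$ has rationally independent coordinates. By Kronecker's theorem, a segment of some finite length in this direction is $\rho^2/4$-dense modulo $\Z^d$.

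The sets $D\cap\{a=a_*\}$ contain arcs that converge to $\gamma$ in $C^1$, and $DT/L\to-\nabla^2g$. So the images of suitable subarcs of length $O(1/L)$ converge, up to translation, to that segment. They are eventually $\rho^2/2$-dense, a contradiction.

For the second assertion, $D$ is uniformly transverse to $e$ by Condition \ref{c1}(b). Compose $T|_D$ with the projection to $e(y_*)^\perp$ and divide by $L$. The differential of this map is uniformly invertible, and it varies by $o(1)$ over distances $O(1/L)$. So a neighborhood of diameter $O(\rho/L)$ is mapped onto a graph over a ball of radius $\rho$, with an $O(1/L)$-Lipschitz inverse. On this neighborhood $a=a_*+O(\rho)$ and $e(y)=e(y_*)+O(1/L)$. The tangent planes of the image are therefore $e(y_*)^\perp+O(1/L)$, while $e(y_*)=e(p)+O(\rho)+o(1)$.
\end{proof}

\begin{lemma}[a critical orbit that is repelling to order $k$]\label{lem:future}
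There are $m,\kappa,R_1$, independent of $\rho$, for which $T$ has an orbit $(y_j)_{j\ge0}$ in $\{|y|\le R_1L\}$ with the following properties. The point $y_0$ is within $\rho$ of $p_0^\iota$. The point $y_1$ is within $2\rho$ of a translate of $p_1^\iota$ that does not depend on $L\in I_0$. All later points are within $2\rho$ of $P+\Z^d$. Put $j_n=2+nm$, and call the times $j_n\le j<j_{n+1}$ the $n$-th \emph{block}.
\begin{enumerate}
\item[(a)] For $|t|\le L^{-3}$, the inverse branch of $T_{[t]}^m$ along the $n$-th block maps $B(y_{j_{n+1}},\kappa/L)$ into $B(y_{j_n},\kappa/L)$ and is $\frac12$-Lipschitz. Its intermediate points are within $2\rho$ of $P+\Z^d$. On its image, $DT_{[t]}^m\cN\subset\cN$.
\item[(b)] For each $n$ and each $q\in\TT^d$ there is $\tilde y$ within $\rho$ of $q+\Z^d$, with $|\tilde y|\le R_1L$, such that an inverse branch as in (a) exists with $\tilde y$ in place of $y_{j_{n+1}}$.
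\item[(c)] Let $z(t)\in B(y_2,\kappa/L)$ be the limit of the compositions of the branches in (a). There is a curve $\gamma_0(t)$ of critical points of $T_{[t]}$, with $\gamma_0(0)=y_0$, such that $\gamma_1=T_{[t]}\gamma_0$ satisfies $\gamma_1'(0)=O(L)$, and $T_{[t]}\gamma_1$ has the same $k$-jet as $z$ at $t=0$. These curves are controlled on an interval $|t|\le t_*$, where $0<t_*\le L^{-3}$ does not depend on $L\in I_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the disks.}
Apply Lemma \ref{lem:transport} for $L=L_0$ to a flat disk centered at $p_0^\iota$, with $a_*=0$ and $q=p_1^\iota$. This gives a critical point whose image is within $\rho^2/2$ of a translate of $p_1^\iota$. As $L$ runs through $I_0$, the critical hypersurface $\{\lambda=1/L\}$ moves by $O(L^{-3})$ and its image by $O(1/L)$. This hypersurface is transverse to $e$. So, as in Lemma \ref{lem:transport}, a piece $D_0$ of it is mapped onto a disk $D_1$ at that same translate.

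From here on, any choice of multipliers $a_j$ ($j\ge1$) and folds $p_j\in P$ ($j\ge2$) gives disks $D_{j+1}\subset T(D_j)$ at $p_{j+1}$. Write $p_0=p_0^\iota$ and $p_1=p_1^\iota$, and take $a_1=-2$. The preimages of the $D_j$ in $D_0$ are nested compact sets, so there is an orbit with $y_j\in D_j$ for all $j$.

We keep $p_j$ constant on each block. Its value is the $p\in P$ that maximizes $y\cdot\nabla g(p)$, where $y$ is the center of the last disk before the block. By Condition \ref{c1}(a), this maximum is at least a fixed multiple of $|y|$. On $D_j$ we have $Ty/L=y/L-\nabla g(p_j)+O(\rho)+o(1)$. So a block decreases $|y|/L$ whenever that quantity is large, and the disks stay in $\{|y|\le R_1L\}$ for some $R_1=R_1(m)$.

\medskip\noindent\emph{Step 2: how the disks move with $t$.}
Let $\Sigma_0=\{(y,t):L(1+t)\lambda(y)=1\}$. Let $\Sigma_j$ be the germ along $D_j\times\{0\}$ of its $j$-th image under $(y,t)\mapsto(T_{[t]}y,t)$. Around $y\in D_j$ use coordinates $(Y,\tau)$ for the point $(y+Y/L,\tau/L^2)$, and write $\Sigma_j$ as a graph
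\[
Y=W+\psi(W,\tau)\,e(y),\qquad W\perp e(y).
\]
Let $\psi_j(y)$ be the Taylor polynomial of $\psi$ of degree $k$, regarded as a polynomial in $(Y,\tau)$ that is constant along $e(y)$. Put $u_j(y)=\psi_j(y)(0,\cdot)\in\mathbb J$.

In the coordinates at $y$ and at $Ty$, the map is $Y\mapsto DT(y)Y+Q_y(Y,\tau)$. By \eqref{eq:T}, the Taylor series of $Q_y$ is
\[
Q_y=-\sum_{i\ge2}\frac{L^{2-i}}{i!}D^iG(y)[Y^i]-\tau\sum_{i\ge0}\frac{L^{-i}}{i!}D^iG(y)[Y^i].
\]
Its coefficients up to degree $k$ are $O(1)$ in $C^\alpha$ as functions of $y$. Let $B$ be the inverse of $DT(y)$ on $e^\perp$, where $e=e(y)$, so that $B=O(1/L)$. Substituting $W=Bw$ parametrizes $\Sigma_{j+1}$ by
\begin{equation}\label{eq:param}
Y=w+a(y)\psi e+Q_y(Bw+\psi e,\tau),\qquad\psi=\psi(Bw,\tau),\quad w\perp e .
\end{equation}
Since $e\cdot e(Ty)$ is bounded away from zero, $\psi_{j+1}(Ty)$ is obtained from \eqref{eq:param} by composing and inverting truncated power series. It is thus a fixed smooth function of $\psi_j(y)$, $a(y)$, $B$, $e$, $e(Ty)$ and the $k$-jet of $Q_y$, defined near $B=0$. At $B=0$, \eqref{eq:param} is the family of parallel hyperplanes
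\[
e\cdot Y=a(y)u_j+e\cdot Q_y(u_je,\tau),
\]
which involves $\psi_j$ only through $u_j$.

Consequently, as long as the $u_j$ obey a fixed bound, so do the $\psi_j$. Moreover, for $y\in D_j$ mapped into $D_{j+1}$ by the chosen branch, and with $[\,\cdot\,]_\alpha$ the H\"older seminorm on the disk,
\begin{align}
\big(e(p_j)\cdot e(p_{j+1})\big)\,u_{j+1}(Ty)&=\Phi^{p_j}_{a_j}(u_j(y))+O(\rho)+o(1),\label{eq:model}\\
[\psi_{j+1}]_\alpha&\le O(1)+O(L^{-\alpha})\,[\psi_j]_\alpha.\label{eq:holder}
\end{align}
The constants depend on that bound. For \eqref{eq:holder} we used that $T^{-1}:D_{j+1}\to D_j$ is $O(1/L)$-Lipschitz, so that $a\circ T^{-1}$ is $O(1)$-Lipschitz.

The step $j=0$ needs care, because $\lambda$ is bounded only in $C^{k-1+\alpha}$. The equation $L\lambda(y+Y/L)=(1+\tau/L^2)^{-1}$ of $\Sigma_0$ shows that the terms of $\psi_0$ of degree less than $k$ are $O(1)$ in $C^\alpha$. The terms of degree $k$ do not affect the $k$-jet of \eqref{eq:param}: here $a=0$, and every term of $Q_y$ that contains $Y$ has degree at least two. So $\psi_1$ and $\psi_2$ are bounded in $C^\alpha$ by constants independent of $m$.

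\medskip\noindent\emph{Step 3: the multipliers.}
Let $\mathcal B\subset\mathbb J$ be a ball that contains all possible values of $u_2$, and the unit balls around all the points $u_p/(e(p)\cdot e(p'))$, $p,p'\in P$. Take $m_0$ from Lemma \ref{lem:steer}, valid for all $p\in P$. By general position, $\nabla^2g(p)^m\cF\to\cE(p)$ uniformly for $\cF\in\cN$. Fix $m\ge3$ with
\begin{equation}\label{eq:m}
4^{m_0}(2/3)^{m-m_0}\le\tfrac14,\qquad\nabla^2g(p)^m\cN\subset\operatorname{int}\cN\quad(p\in P).
\end{equation}
Suppose a block at $p$ starts at time $j$, and that $u_j\in\mathcal B$ on $D_j$. Choose its first $m_0$ multipliers to steer the value of $u_j$ at the center of $D_j$ to $u_p$, and let the others be $-2$. These model trajectories obey a bound that depends only on $\mathcal B$ and $m_0$.

While the $u_j$ stay within $1$ of that bound, \eqref{eq:holder} keeps $[\psi_j]_\alpha=O(1)$, so $u_j$ varies by $O(\rho^\alpha)$ on $D_j$. By \eqref{eq:model}, the true values follow the model to within $O(\rho^\alpha)+o(1)$ for the $m$ steps of the block. For small $\rho$ the bound therefore persists, and the next block starts in $\mathcal B$ again. By induction, $\psi_j=O(1)$ for all $j\ge1$.

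\medskip\noindent\emph{Step 4: proof of (a) and (b).}
By symmetry $\|DT(y_j)^{-1}\|=1/|a(y_j)|$, and $a(y_j)=a_j+O(\rho)$. Also $DT$ is $O(L)$-Lipschitz. So for a small fixed $\kappa_1$, $T_{[t]}$ is injective on $B(y_j,\kappa_1/L)$. Its inverse is $4$-Lipschitz, and $\frac23$-Lipschitz if $a_j=-2$. Changing $t$ by $L^{-3}$ moves images by $O(L^{-2})$.

Take $\kappa=4^{-m-1}\kappa_1$. By \eqref{eq:m}, the branch along a block is $\frac14$-Lipschitz and maps the ball of radius $\kappa/L$ into the ball of radius $\kappa/(2L)$. Along the block $-DT_{[t]}/L=\nabla^2g(p)+O(\rho)+o(1)$, so \eqref{eq:m} also gives the statement about $\cN$.

For (b), redo the last application of Lemma \ref{lem:transport} in the block with target $q$, and put $\tilde y=Ty_*$. The preimages of $y_*$ in the disks satisfy the same estimates. At time $j_n$ this orbit is within $O(L^{-2})$ of $y_{j_n}$, because $m\ge3$. Enlarging $R_1$ by a constant covers $\tilde y$.

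\medskip\noindent\emph{Step 5: proof of (c).}
Let $z_j(t)$, $j\ge1$, be the orbit of $T_{[t]}$ with $z_j(0)=y_j$ and $z_2=z$. By Lemma \ref{lem:contr} these curves are smooth and controlled. The relation $z_j'(0)=DT(y_j)^{-1}(z_{j+1}'(0)+LG(y_j))$ and \eqref{eq:m} give $z_1'(0)=O(L)$.

We claim that $(z_1(t),t)$ lies in $\Sigma_1$ to order $k$. If not, $z_1$ differs from a curve in $\Sigma_1$ by $t^iw$ plus higher order terms, where $1\le i\le k$ and $w$ is not tangent to $D_1$. Then $z_j$ differs from a curve in $\Sigma_j$ by $t^iDT^{j-1}(y_1)w$ plus higher order terms.

The distance from $DT^{j-1}(y_1)w$ to the tangent plane of $D_j$ tends to infinity. This is because $DT^{j-1}(y_1)$ maps the tangent plane of $D_1$ to that of $D_j$, and its inverse tends to zero. On the other hand, this distance is determined by the $i$-jets of $z_j$ and $\psi_j(y_j)$, which are bounded uniformly in $j$. This contradiction proves the claim.

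Let $\gamma_1(t)$ be the projection of $z_1(t)$ along $e(y_1)$ to the slice of $\Sigma_1$ at $t$, and let $\gamma_0(t)$ be its preimage in the slice of $\Sigma_0$. By the implicit function theorem these curves are controlled on an interval independent of $L\in I_0$. By the claim, $\gamma_1$ and $z_1$ have the same $k$-jet.
\end{proof}

\subsection{On the past of a critical point}\label{sec:past}

\paragraph{Pulling back.}
Let $q$ belong to a fixed finite subset of $\Reg$, and let $x(t)$, $|t|\le t_*$, be a curve of diameter at most $1$. Choose a translate $\bar q$ of $q$ within $O(1)$ of $x(0)+L\nabla g(q)$. The equation $T_{[t]}\tilde x=x$ reads
\begin{equation}\label{eq:pull}
(1+t)\,G(\tilde x(t))=\big(\tilde x(t)-x(t)\big)/L .
\end{equation}
Near $\bar q$ its right side is $\nabla g(q)+O(1/L)$. So it has a solution within $o(1)$ of $\bar q$, which depends on $x$ with Lipschitz constant $O(1/L)$. We call $\tilde x$ the \emph{pull-back of $x$ along $q$}.

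Call a curve \emph{tame} if its derivatives of orders $1,\dots,k-1$ at $0$ are at most $\sqrt L$. If $x$ is tame, differentiating \eqref{eq:pull} shows that the $(k-1)$-jet of $\tilde x$ is within $o(1)$ of that of $q(t)$, up to translation. In particular $\tilde x$ is tame, with derivatives $O(1)$. Every curve becomes tame after enough pull-backs: compare it with the constant curve $x(0)$, using Lemma \ref{lem:contr}.

Pulling back along a word $q_1\cdots q_n$, first letter first, adds $\sum_i\nabla g(q_i)+o(1)$ to $x/L$. The derivative of $T_{[t]}^n$ along the resulting orbit is, projectively, within $o(1)$ of $\nabla^2g(q_1)\cdots\nabla^2g(q_n)$ for all $|t|\le t_*$. If $x$ is tame, its $(k-1)$-jet is within $o(1)$ of $M_{q_1}\cdots M_{q_n}$.

\paragraph{A chart for flags.}
Work in the basis $e_i(p_*)$ and put $\cF^*=\cE(p_*)$. A flag in general position to $p_*$ equals $U\cF^*$ for a unique lower unitriangular $U$. We use the entries of $U$ below the diagonal as coordinates, with a multiple of the maximum norm for which $\cN$ lies in the unit ball. The norm of a $(k-1)$-jet is the largest norm of its coefficients. Let $\cV$ be the ball of radius $2$.

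Matrices of the form $U\Delta$, with $\Delta$ diagonal, act affinely in this chart. Fix a positive diagonal $\Delta$ whose entries decrease so fast that $U\Delta$ is $\frac1{10}$-Lipschitz for every $U$ in the unit ball.

\paragraph{The words.}
Fix $q'\in\Reg$, not a gate. There is $\kappa'>0$, independent of $\rho$, such that for $\tilde y$ within $\rho$ of $q'+\Z^d$, the map $T_{[t]}$ has a contracting inverse branch
\begin{equation}\label{eq:exit}
B(T\tilde y,\kappa')\to B(\tilde y,\kappa/L).
\end{equation}
Fix a finite $\kappa'/2$-dense set $Q\subset\Reg$ that contains no gate. For $q\in Q$, let $J_q$ be the matrix $(\nabla^2g(q)\nabla^2g(q'))^{-1}$, multiplied on the left by $\operatorname{diag}(-1,1,\dots,1)$ if its determinant is negative.

Let $\mathcal K\subset PGL_d(\mathbb A)$ consist of the constant rotations, $\Delta^{-1}$, the $J_q$, and all $U(t)\Delta$ where the jet $U(t)$ has norm at most $1$. Then
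\[
\mathcal K\times\{X\in\R^d:|X|\le R_1+2\|\nabla g\|_\infty+3\}
\]
is a compact subset of $\Gamma^0$. Let $\zeta>0$ be small in terms of $\mathcal K$, $Q$, $\kappa'$ and the gates. By Condition \ref{c3}, there is a finite set of words whose products $\omega_{q_1}\cdots\omega_{q_n}$ approximate every element of this compact set to within $\zeta/2$. Moving the letters slightly, we may assume that none is a gate. We take $R$ large enough to contain the excursions that these words produce.

\medskip
Let $\gamma_{-1}$ be the pull-back of $\gamma_0$ along $q^\iota$, using the same translate for all $L\in I_0$. Build flags $\cE(t)$ and $\cG(t)$ from the eigenvectors of $H(\gamma_0(t))$, in the same way as $\cE(p)$ and $\cG(p)$. Since $\gamma_0(t)$ is critical,
\begin{equation}\label{eq:drop}
DT_{[t]}(\gamma_0(t))\,\cG_{i+1}(t)=\cE_i(t),\qquad0\le i<d .
\end{equation}
The flag that we want the past to deliver is $\cF^0(t)=DT_{[t]}(\gamma_{-1}(t))^{-1}\cG(t)$.

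\begin{lemma}[a past that delivers the flag to order $k-1$]\label{lem:past}
The curve $\gamma_{-1}$ can be pulled back along an infinite sequence of our words, each ending within $L$ of the origin, so that the following holds. Let $B_i(t)$ be the derivative along the $i$-th word. There is a controlled curve of flags $\cF^\infty(t)$, with the same $(k-1)$-jet at $0$ as $\cF^0$, such that
\[
B_1\cdots B_i\,\mathcal H^i\to\cF^\infty\quad\text{with all derivatives}
\]
whenever the $\mathcal H^i$ are curves in $\cV$, defined on a subinterval of $|t|\le t_*$, with derivatives bounded uniformly in $i$.
\end{lemma}
\begin{proof}
Put $\cF^i=B_i^{-1}\cF^{i-1}$. Each word is chosen to approximate an element of $\mathcal K$, together with the translation that returns the curve to the origin. The inequalities below hold strictly for the elements of $\mathcal K$, so they hold for the words if $\zeta$ is small. By Lemma \ref{lem:contr}, all the pull-backs, and hence the $B_i$, are controlled.

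Let $B_1$ approximate a rotation that takes $\cF^*$ to $\cF^0(0)$. Then $|\cF^1(0)|\le\frac12$.

Next let $B_i$ approximate $\Delta^{-1}$ for $2\le i\le i_0$. Then $B_i^{-1}$ is $\frac12$-Lipschitz on the unit ball and preserves the ball of radius $\frac12$. After a while the curves are tame. From then on $B_i^{-1}$ also preserves the ball of radius $\frac12$ in the space of jets. Compare $\cF^i$ with the sequence that starts at that moment from the constant curve with the same value at $0$. Lemma \ref{lem:contr} shows that the jet of $\cF^{i_0}$ has norm at most $1$ for large $i_0$. This $i_0$ can be taken independent of $L\in I_0$.

For $i>i_0$, write the jet of $\cF^{i-1}$ as $U(t)\cF^*$ and let $B_i$ approximate $U(t)\Delta$. The jet of $\cF^i$ is then near zero, so its norm is again at most $1$ and the process continues.

For $i>i_0$ and all $|t|\le t_*$, $B_i(t)$ maps $\cV$ into itself and is $\frac12$-Lipschitz there. By Lemma \ref{lem:contr}, the curves $B_1\cdots B_i\mathcal H^i$ converge to a controlled limit $\cF^\infty$ that does not depend on the $\mathcal H^i$. Finally, apply the same lemma at $t=0$ to $\mathcal H^i=\cF^i$, whose $(k-1)$-jets are bounded. Since $B_1\cdots B_i\cF^i=\cF^0$, the jets of $\cF^0$ and $\cF^\infty$ agree.
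\end{proof}

\subsection{On closing the cycles}\label{sec:close}

\begin{lemma}[different LRs use different places]\label{lem:sep}
Let $L,L'$ be within $2/L_0$ of $L_0$. Let $y,y'\in B(p_0^\iota,2\rho)$ be critical points of $T_L$ and $T_{L'}$ respectively. Then
\[
L|y-y'|+|L-L'|=O(|T_Ly-T_{L'}y'|).
\]
If $y=T_Lw$ and $y'=T_{L'}w'$, where $w,w'$ are within $\rho$ of the same translate of $q^\iota$, then $|L-L'|=O(L|w-w'|)$.
\end{lemma}
\begin{proof}
Put $p=p_0^\iota$, $v=L(y-y')$ and $\delta=L-L'$. Up to errors $(O(\rho)+o(1))(|v|+|\delta|)$,
\[
T_{L'}y'-T_Ly=\nabla^2g(p)v+\delta\nabla g(p),\qquad0=\nu(p)\cdot v .
\]
The second relation comes from $\lambda(y)-\lambda(y')=1/L-1/L'$. The linear map of $(v,\delta)$ given by the two right sides is injective. Indeed, on its kernel $c_p\ne0$ gives $\delta=0$, so $v$ is parallel to $e$, and $b_p\ne0$ gives $v=0$. This proves the first bound.

The second is trivial if $|w-w'|\ge L^{-2}$. Otherwise consider $F(x,L'')=\lambda(T_{L''}x)-1/L''$ on the segment from $(w,L)$ to $(w',L')$. There $T_{L''}x$ is within $O(1/L)$ of $y$. So $\partial_xF=O(L)$, and $\partial_{L''}F$ is close to $-\nu(p)\cdot\nabla g(q^\iota)\ne0$. Since $F$ vanishes at both ends, the bound follows.
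\end{proof}

Together with Lemma \ref{lem:future}(c), the first bound shows that $|\gamma_1'(0)|$ is comparable to $L$ and that $\gamma_0'(0)=O(1)$. Then \eqref{eq:pull} gives
\begin{equation}\label{eq:vel}
\gamma_{-1}'(0)=-\nabla^2g(q^\iota)^{-1}\nabla g(q^\iota)+o(1).
\end{equation}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let $\ell$ be small. We choose $n\ge n_0$ large in terms of $\ell$, and then $i$ large in terms of $n$. Below, $K$ denotes constants that may depend on $f_1,\epsilon,L_0$, but not on $L\in I_0$, $\ell$, $n$ or $i$.

\medskip\noindent\emph{Step 1: joining the future to the past.}
Take $\tilde y$ from Lemma \ref{lem:future}(b), for the $n$-th block and the point $q'$. Take a translate $\bar q$ of some $q\in Q$ within $\kappa'/2$ of $T\tilde y$. Pull $\gamma_{-1}$ back along the first $i$ words of Lemma \ref{lem:past}. Then pull it back along one connecting word, which approximates $J_q$ and ends within $\zeta L$ of $\bar q-L\nabla g(q)$.

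By \eqref{eq:pull}, the resulting curve has a preimage within $O(\zeta)$ of $\bar q$. For small $\zeta$ this preimage is away from the gates and lies in $B(T\tilde y,\kappa')$. Pull it back by \eqref{eq:exit}, and then through the blocks $n,\dots,0$. We obtain a curve $\tilde z(t)$ whose forward orbit under $T_{[t]}$ reaches $\gamma_{-1}(t)$. All these curves are controlled. By Lemma \ref{lem:contr}, $\tilde z\to z$ with all derivatives as $n\to\infty$, uniformly in $i$.

\medskip\noindent\emph{Step 2: closing the orbit.}
Put
\[
v(t)=\frac{T_{[t]}\gamma_1(t)-\tilde z(t)}{L(1+t)} .
\]
By Lemma \ref{lem:future}(c) and Taylor's theorem, for large $n$ we have $|v^{(j)}|\le K\ell^{k+1-j}$ on $|t|\le2\ell$, for $j\le k+2$. Adding to $f_1$ the function $h_v$ of Lemma \ref{lem:curve} for the curve $\gamma_1$ makes the map send $\gamma_1(t)$ to $\tilde z(t)$. This gives a cycle
\[
\gamma_0(t)\mapsto\gamma_1(t)\mapsto\tilde z(t)\mapsto\dots\mapsto\gamma_{-1}(t)\mapsto\gamma_0(t).
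\]

\noindent\emph{Step 3: making the derivative nilpotent.}
For $|t|\le2\ell$, start with the flag $\cE(t)$ at $\gamma_1(t)$ and carry it along the cycle. At $\gamma_1$ use the Hessian of $h_v$ before the cutoff; it is at most $K\ell^k$. By \eqref{eq:flagstart} the flag enters $\cN$, and by Lemma \ref{lem:future} it is in $\cN$ after every block.

The next two steps and the connecting word multiply, projectively, to a matrix close to $\operatorname{diag}(\pm1,1,\dots,1)$. So the flag is then in $\cV$. For fixed $n$, its $t$-derivatives are bounded uniformly in $i$. By Lemma \ref{lem:past}, the flag $\cF(t)$ that arrives at $\gamma_{-1}(t)$ converges to $\cF^\infty(t)$ as $i\to\infty$. For large $i$ we therefore have, in a chart,
\[
|(\cF-\cF^0)^{(j)}|\le K\ell^{k-j}\qquad(|t|\le2\ell,\ j\le k+2).
\]

Write $DT_{[t]}(\gamma_{-1}(t))=-L(1+t)A(t)$. By \eqref{eq:vel}, the data $A(t)$, $-\gamma_{-1}'(t)$, $\cG(t)$ are close to those of Condition \ref{c2} for $(p_0^\iota,q^\iota)$. The implicit function theorem gives a symmetric $N(t)$ with
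\[
N\gamma_{-1}'=0,\qquad(A+N)\cF=\cG .
\]
It is a smooth function of $t$ and $\cF(t)$ that vanishes when $\cF(t)=\cF^0(t)$. Hence $|N^{(j)}|\le K\ell^{k-j}$ for $j\le k+2$.

Add to $f_1$ the function $h_N$ for the curve $\gamma_{-1}$. The cycle does not move. The derivative from $\gamma_1(t)$ around to $\gamma_0(t)$ now maps $\cE_j(t)$ to $\cG_j(t)$ for $j<d$. By \eqref{eq:drop}, the derivative around the whole cycle maps $\cG_{j+1}(t)$ into $\cG_j(t)$ for every $j<d$. So it is nilpotent.

\medskip\noindent\emph{Step 4: all LRs at once.}
Take $\ell=1/(2JL_0^2)$ with $J$ a large integer, and put $L_j=L_0(1+2j\ell)$ for $0\le j\le J$. The intervals $\{L_j(1+t):|t|\le\ell\}$ cover $I_0$. Carry out Steps 1--3 at each $L=L_j$, with $\iota\equiv j\pmod2$. Cut off the functions $h_v,h_N$ as in Lemma \ref{lem:curve}(b), extend them periodically, and let $h$ be their sum.

We check that these perturbations do not interfere. Take $\rho$ so small that the balls of radius $3\rho$ around the four gates are disjoint in $\TT^d$, and miss the $2\rho$-neighborhoods of $P$, of the $p_0^\iota$, of $q'$ and of the letters, as well as the $O(\zeta)$-neighborhood of $Q$. Then $h$ is supported in these balls, and each cycle enters them only at $\gamma_1(t)$ and $\gamma_{-1}(t)$. In particular its minimal period is its full length, which exceeds $n_0$.

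Indices of different parity use different gates. For distinct indices of the same parity, the enlarged intervals $\{L_j(1+t):|t|\le\frac32\ell\}$ are at distance at least $\ell$. The corresponding arcs of $\gamma_1$ lie near one translate of the gate, and by Lemma \ref{lem:sep} they are at distance at least $\ell/K$. The same holds for $\gamma_{-1}$. With $\vartheta=1/(3K)$, all the supports are therefore disjoint.

So for $f_1+h$, the $j$-th cycle exists and has nilpotent derivative for all $|t|\le\ell$. Moreover $\|h\|_{C^{k+1}}\le K\ell$ and $\|h\|_{C^{k+2}}\le K$. By interpolation, $\|h\|_{C^s}\le K\ell^{1-\alpha}$, which tends to zero as $J\to\infty$.
\end{proof}

\subsection{On Theorem \ref{thm:cycles} and Corollary \ref{cor:smooth}}

\begin{proof}[Proof of Thm.~\ref{thm:cycles}]
An attracting cycle persists, with its period, under small changes of $L$ and $C^2$-small changes of $f_1$. Fix $\epsilon$, $n_0$, $C$ and a compact interval of values of $L$. By compactness, the following property of $f_1$ is then $C^2$-open: for each $L$ in the interval, $T_L$ has an attracting cycle of period at least $n_0$ in $\{|y|<CL\}$.

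Take $g,\mathcal U,C$ as in Prop.~\ref{prop:main}. Cover $[C,1/(C\epsilon)]$ by finitely many intervals $[L_0,L_0+1/L_0]$ with $L_0$ in that range. Smooth functions are dense in $\mathcal U$, so for each of these intervals the property is open and dense in $\mathcal U$. Intersect over the intervals, over $n_0$ and over $\epsilon\in E$. The conclusion of the theorem then holds outside a meager subset of $\mathcal U$.

By Prop.~\ref{prop:generic}, the union of the sets $\mathcal U$ is open and dense in $c^s$. By separability, countably many of them have the same union.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:smooth}]
Let $O_n$ be the set of $f_1\in C^2(\TT^d)$ for which some $\epsilon<1/n$ gives an attracting cycle of period at least $n$ at every $\eta\in I_\epsilon$. It is $C^2$-open. By Thm.~\ref{thm:cycles} with $E=\mathbb Q\cap(0,1)$, $O_n\cap c^s$ is dense in $c^s$ for every non-integer $s>3$. By openness, so is $O_n\cap C^\infty$. Hence $O_n\cap C^r$ is open and dense in $C^r$ for $2\le r\le\infty$. Intersect over $n$.
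\end{proof}

\subsection{On the long-time statistics}

\begin{proof}[Proof of Thm.~\ref{thm:stats}]
Intersect the residual set with the set of Morse functions $f_1$ that have the following property:
\begin{quote}
($*$) at each point where $\nabla^2f_1$ is singular, there is a direction $\xi$ such that $\partial_\xi\nabla^2f_1$ is positive definite on $\ker\nabla^2f_1$.
\end{quote}
This set is $C^3$-open by compactness. It is dense, because ($*$) holds whenever $\nabla^2f_1$ is transverse to the rank strata of symmetric matrices. Let $C_0$ be the constant of Thm.~\ref{thm:cycles}, so that the cycles lie in $\{|y|<C_0L\}$. We take $C$ much larger than $C_0$. Write $\Omega'=\Omega/\epsilon$, $r_0=\sqrt d+1$ and $\sigma(y)=\smin(DT(y))$. In this proof $K$ denotes constants that depend only on $f_0$ and $f_1$.

\medskip\noindent\emph{Part (a).}
Let $q$ be a nondegenerate critical point of $f_1$. Each ball $B(y,r_0)$ contains the unit ball around a translate of $q$. On that unit ball $-T/L$ is, up to an additive constant, $C^1$-close to $\nabla f_1$. So there is $c>0$, depending only on $f_1$, such that for large $C$,
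\[
T(B(y,r_0))\supset B(y',r_0)\qquad\text{whenever}\quad\big|y'-\big(y-L\nabla f_0(\epsilon y)\big)\big|\le cL .
\]
Following gradient descent for $f_0$, we see that some image of $B(y,r_0)$ contains $B(0,r_0)$. On $\{|y|\le C_0L\}$ we have $|L\nabla f_0(\epsilon y)|\le\mu_1C_0\eta L\le cL/2$. So we can move from $0$ to any point of that region in steps of length at most $cL/2$. Thus $B(y,r_0)$ meets the basin of each of the cycles.

\medskip\noindent\emph{The average over a cell.}
On a rescaled cell, $S=-DT/L$ is $C^1$-close to $\nabla^2f_1$. Near a singular point of $\nabla^2f_1$, any unit eigenvector $v$ of $S$ with small eigenvalue is close to the kernel at that point. By ($*$), $v^\top(\partial_\xi S)v$ is then bounded below. So on lines in the direction $\xi$, the small eigenvalues of $S$ increase at a definite rate. By Fubini's theorem and compactness, $\{\sigma\le uL\}$ has measure at most $Ku$ in the cell. Hence
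\begin{equation}\label{eq:cell}
\int_{\text{cell}}(L/\sigma)^{1/2}\,dy\le K .
\end{equation}
Jensen's inequality gives the first claim of (b).

\medskip\noindent\emph{The average along an orbit.}
On the $4r_0$-neighborhood $\Omega''$ of $\Omega'$, both $\|DT\|$ and the Lipschitz constant of $DT$ are at most $KL$. Put $\Lambda=K_1\sqrt L$, with $K_1$ large in terms of $K$ and $r_0$. Write $y_j=T^jy$, and let $Z_n$ be the set of $y\in\Omega'$ such that
\[
P_i:=\prod_{j=n-i}^{n-1}\sigma(y_j)\ge\Lambda^i\qquad\text{for }1\le i\le n .
\]
If the upper limit in (b) exceeds $\ln\Lambda$, then the sums $\sum_{j<n}\ln(\sigma(y_j)/\Lambda)$ are unbounded above, and $y\in Z_n$ whenever they reach a new maximum. We will show that $\sum_n|Z_n|<\infty$.

Let $y\in Z_n$ and $r_i=4r_0/P_i$. On $B(y_{n-i},r_i)$, the norm of $DT(y_{n-i})^{-1}DT-I$ is at most
\[
\delta_i:=\frac{KLr_i}{\sigma(y_{n-i})}=\frac{4r_0KL\,P_{i-1}}{P_i^2}\le4r_0\Big(\frac{KL}{\Lambda^2}\Big)^i ,
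\]
where we used $P_{i-1}\le(KL)^{i-1}$. For large $K_1$ we have $\sum_i\delta_i\le\frac14$. On that ball $T$ is injective and expands distances by at least $(1-\delta_i)\sigma(y_{n-i})$. By induction on $i$, the ball $B(y_n,2r_0)$ pulls back into $B(y_{n-i},r_i)$. So it carries an inverse branch of $T^n$ through $y$, whose Jacobian varies by a factor at most $K$.

Fix one of the cycles. Choose an open neighborhood $V$ of it with $T(V)\subset V$, and $N_1$ with $\|DT^{N_1}\|\le1$ on $V$. The sets $V_n=T^{-n}V$ increase with $n$. Cover $\Omega'$ by finitely many balls $B$ of radius $r_0$ centered in $\Omega'$. By the proof of (a), there is $N_0$ such that $V_{N_0}$ occupies a positive fraction of each $B$.

For $n\ge N_1$, the set $Z_n$ is covered by the images of these balls under the branches just constructed. For a given $B$, two such images are equal or disjoint. Each image lies in $\Omega''$ and has a definite fraction of its volume in $V_{n+N_0}$. It misses $V_{n-N_1}$, because on it the last $N_1$ of the $n$ steps expand by at least $\frac12\Lambda^{N_1}>1$. Therefore
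\[
|Z_n|\le K_2\,\big|\Omega''\cap(V_{n+N_0}\setminus V_{n-N_1})\big|
\]
with $K_2$ independent of $n$, and the right side is summable.

The Borel--Cantelli lemma gives (b) for almost every point of $\Omega'$. Any other orbit either meets the critical set, in which case the upper limit is $-\infty$, or enters $\Omega'$ by a local diffeomorphism. So (b) holds almost everywhere.

\medskip\noindent\emph{Part (c).}
An invariant $\mu$ is supported in $\Omega$. We may assume that it is absolutely continuous, since otherwise the divergence is infinite. By (b) and Birkhoff's theorem, $\int\ln\sigma\,d\mu\le\ln\Lambda$. The density of $\pi_\beta$ varies on each cell by a factor at most $e^{K\beta}$. So \eqref{eq:cell} gives $\int_\Omega(L/\sigma)^{1/2}d\pi_\beta\le Ke^{K\beta}$. By the Donsker--Varadhan inequality,
\[
\mathrm{KL}(\mu\,\|\,\pi_\beta)\ge\frac12\int\ln\frac L\sigma\,d\mu-\ln\int_\Omega\Big(\frac L\sigma\Big)^{1/2}d\pi_\beta\ge\frac14\ln L-C(1+\beta).\qedhere
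\]
\end{proof}

\end{document}
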